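# The Best Design for Thresholded Marginal Regression in Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolar and Liu (2012) gave a lower bound on the Hamming error of multitask variable selection that holds for every design and sample size, and asked how it can be matched. We determine how close marginal regression can come. We work in their model of $s=p^{1-v}$ relevant variables on average, with equal positive coefficients, and allow any norm as the score, with nonrandom cutoffs. For $n\sim cs\log p$, we find the exact exponent of the expected Hamming error, minimized over all designs with unit columns. For these rules we obtain: i) the universal exponent, when positive, is attained if and only if $n/(s\log p)\to\infty$; ii) no design gives almost full recovery with fewer than $(2-o(1))s\log(p/s)$ samples; iii) as the number of tasks grows, the threshold for vanishing expected error becomes $\min\{2(1+\sqrt{1-v})^2,\ 6.176\ldots\}\,s\log p$. For $v<0.426$, sparse binary designs attain this last threshold, while Gaussian designs and all designs with coherence $o(1/\log p)$ are strictly worse.

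## 1 Introduction

Marginal regression scores each variable by its correlation with the responses. It needs one pass over the data, which makes it a standard screening tool when the number of variables is very large (Fan and Lv, 2008). Its weakness is that every relevant variable disturbs the scores of all the others. We ask how much of this interference can be removed by choosing the design well.

Consider the multitask model
$$\mathbf y_t=\mathbf X\boldsymbol\beta_t+\boldsymbol\epsilon_t,\qquad t=1,\dots,T,$$
with independent $\boldsymbol\epsilon_t\sim\mathcal N(\mathbf 0,\mathbf I_n)$. The $n\times p$ design has columns of unit length, and $\mathbf G=\mathbf X'\mathbf X$. The coefficients are
$$\beta_{tj}=\tau\theta_j,\qquad \theta_j\overset{iid}{\sim}\text{Bernoulli}(\eta),\qquad \eta=p^{-v},\qquad \tau=\sqrt{2r\log p},\tag{1}$$
with fixed $0<v<1$ and $r>0$. Write $S=\{j:\theta_j=1\}$, $s=p\eta$ and $L=\log p$. The Hamming error of an estimate $\widehat S$ is $\mathbb E|\widehat S\triangle S|$.

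For fixed $T$ with $rT>v$, Theorem 5 of Kolar and Liu (2012) gives
$$\mathbb E|\widehat S\triangle S|\ge s\,p^{-(rT-v)^2/(4rT)+o(1)}\tag{2}$$
for every procedure, design and sample size. Their bound is the Bayes risk for coefficients that switch on together, as in (1). Their prior is written with independent entries, and we treat that version in Section 3.1.

Let $\widehat\mu_{tj}=\mathbf X_j'\mathbf y_t$. A *marginal rule* discards variable $j$ exactly when $(\widehat\mu_{tj})_t$ lies in a convex set $C_j\subset\mathbb R^T$. The set may depend on $j$, $\mathbf X$ and the model parameters, but not on the responses. Thresholding any norm, or the sum over tasks, gives such a rule. Let $H_p^*$ be the infimum of the Hamming error over all designs and all marginal rules.

Call a sequence of designs *incoherent* if $\max_{j\ne k}|G_{jk}|=o(1/L)$. The *Gaussian design* has independent columns, uniform on the sphere. When $n\asymp sL$, it is incoherent with probability tending to one. Put
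$$c_{\rm sp}=4\min_{y>0}\frac{e^y-1}{y^2}=6.176\ldots$$
Our result is simplest when there are many tasks.

**Theorem 1.** *Assume (1), $T\to\infty$ and $n/(sL)\to c\in(0,\infty)$. Then $H_p^*=s\,p^{-\kappa^*+o(1)}$, where*
$$\kappa^*=\max\left\{\frac{(c-2v)_+^2}{8c},\ \frac{c}{c_{\rm sp}}-v\right\}.$$
*The Gaussian design attains the first term, and no marginal rule on incoherent designs exceeds it. In particular, $H_p^*\to0$ if $c>\min\{2(1+\sqrt{1-v})^2,c_{\rm sp}\}$, and $H_p^*\to\infty$ if $c$ is below this value.*

Earlier analyses fix the design or its distribution. Genovese et al. (2012) derived the Hamming phase diagram of marginal regression for Gaussian designs with enough samples to make interference negligible. Fletcher et al. (2009) analyzed the same method for Gaussian designs at $n\asymp s\log p$. Bajwa et al. (2010) and Kazemitabar et al. (2019) gave recovery conditions in terms of coherence. Mazumdar and Sangwan (2025) and Li et al. (2026) gave sufficient sample sizes for correlation decoders of binary signals under dense random designs. Optimal Hamming rates for other procedures appear in Ji and Jin (2012) and Ndaoud and Tsybakov (2020), and for sequence models in Butucea et al. (2023). To our knowledge, the optimum of marginal regression over designs had not been determined, even for one task.

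Section 2 constructs the designs. Section 3 shows that they are optimal for every number of tasks. Section 4 evaluates the constants. The proofs are in the Appendix.

## 2 Marginal Regression with Sparse Designs

Unless stated otherwise, we assume (1) and
$$n/(sL)\to c\in(0,\infty),\qquad rT\to R\in(0,\infty].\tag{3}$$
The normalized sum score is
$$Z_j=\frac1{T\tau}\sum_t\widehat\mu_{tj}=\theta_j+U_j,\qquad U_j=\sum_{k\ne j}G_{jk}\theta_k+N_j,$$
where $N_j\sim\mathcal N(0,1/(2rTL))$ is independent of $\boldsymbol\theta$.

Suppose we want a false selection probability $p^{-A}$ and a miss probability $p^{-B}$, with $A>B\ge0$. Let $f(y)=2(e^y-1-y)/y^2$, with $f(0)=1$. For $t,u>0$ define
$$D(t,u)=1-\frac At-\frac Bu-\frac{t+u}{4R},\qquad g_{t,u}(x)=\frac{tf(tx)+uf(-ux)}{2D(t,u)}.$$
Call $(t,u)$ *admissible* if $D(t,u)>0$. Here $t$ and $u$ are Chernoff parameters for the two errors. The value $g_{t,u}(x)$ is the sample size, in units of $sL$, that they require when the nonzero correlations equal $x/L$. Taking infima over admissible pairs, with $\inf\emptyset=\infty$, set
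$$c^*(A,B)=\inf_{t,u}\ \inf_{x\ge0}g_{t,u}(x),\qquad c_G(A,B)=\inf_{t,u}g_{t,u}(0).$$

The *sparse design of weight $d$* has $d$ blocks of $\lfloor n/d\rfloor$ rows, and any remaining rows are zero. In each block, each column has a single entry $d^{-1/2}$, placed uniformly and independently.

**Theorem 2.** *Assume (1) and (3), and let $\kappa>0$.*

*i) If $c>c^*(\kappa+v,\kappa)$, there are $d\asymp L$ and a constant $\lambda$ such that $\widehat S=\{j:Z_j>\lambda\}$ has Hamming error at most $s\,p^{-\kappa+o(1)}$, averaged over the sparse design of weight $d$. If $T=o(L)$, the $\ell_1$ norm can replace the sum.*

*ii) If $c>c_G(\kappa+v,\kappa)$, the sum score achieves the same bound on the Gaussian design.*

*Both bounds also hold for the rule that keeps the $|S|$ highest scores.*

### 2.1 Comparing Different Designs

Put $r_0=(\sqrt A+\sqrt B)^2$.

**Proposition 3.** *If $R\le r_0$, then $c^*=c_G=\infty$. Otherwise $c_G=2r_0/(1-r_0/R)$, and:*

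*i) if $R=\infty$, then $c^*=\min\{2r_0,\ c_{\rm sp}A\}$;*

*ii) if $2r_0\le c_{\rm sp}A$, that is, $B/A\le0.5735\ldots$, then $c^*=c_G$.*

Sparse designs therefore help only when misses must be nearly as rare as false selections. In that regime they exploit the fact that their interference is nonnegative. When the noise is small, a cutoff just below the signal level misses nothing, and only the upper tail has to be controlled. One-sided error of this kind is the idea behind Bloom filters (Bloom, 1970) and the count-min sketch (Cormode and Muthukrishnan, 2005).

## 3 Lower Bound for Hamming Distance over All Designs

Our main result is that no design improves on Theorem 2.

**Theorem 4.** *Under (1) and (3), $H_p^*=s\,p^{-\kappa^*+o(1)}$, where*
$$\kappa^*=\sup\{\kappa>0:\ c^*(\kappa+v,\kappa)<c\},\qquad\sup\emptyset=0.$$
*On incoherent designs, every marginal rule has error at least $s\,p^{-\kappa_G+o(1)}$, where*
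$$\kappa_G=\frac{(R_c-v)_+^2}{4R_c},\qquad \frac1{R_c}=\frac1R+\frac2c.$$

When the exponent is zero, we can identify the fraction of errors.

**Theorem 5.** *Assume (1) and (3). Let $c_0=2v/(1-v/R)$ if $R>v$, and $c_0=\infty$ otherwise. Then*
$$H_p^*/s\to(1-c/c_0)_+.$$

The proofs start from the bound of Welch (1974), which says that $\sum_{j,k\in J}G_{jk}^2\ge|J|^2/n$ for every set $J$. This controls the variance of the interference, but not its tails. In fact $g_{t,u}(x)$ can fall below $c^*$ for negative $x$, so a design with mostly negative correlations would beat Theorem 2.

The obstruction is positive definiteness: for any weights $\zeta_j$,
$$\sum_{j,k\in J}\zeta_j\zeta_kG_{jk}^3=\Big\|\sum_{j\in J}\zeta_j\mathbf X_j^{\otimes3}\Big\|^2\ge0.\tag{4}$$
Using such inequalities follows the linear programming method of Delsarte et al. (1977). The difficulty here is that each variable has its own cutoff, and hence its own pair $(t,u)$. The next lemma supplies weights that work for all pairs at once.

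**Lemma 6.** *Let $A>B\ge0$ and $R>r_0$. There are constants $C,\zeta_0>0$ and numbers $\zeta_{t,u}\in[0,C]$ such that, for any two admissible pairs and every real $x$,*
$$g_{t,u}(x)+g_{t',u'}(x)\ge2c^*\,(1+\zeta_{t,u}\,\zeta_{t',u'}\,x).$$
*Moreover, $\zeta_{t,u}\ge\zeta_0$ when $u\le t$, and $g_{t,u}(x)\ge c_G(1-r_0|x|)$ for every admissible pair.*

### 3.1 Comparing with the Universal Lower Bound

**Corollary 7.** *In model (1), fix $T$ with $rT>v$. Then $H_p^*=s\,p^{-(rT-v)^2/(4rT)+o(1)}$ if and only if $n/(sL)\to\infty$.*

The exponent in (2) grows linearly with $T$. By Theorem 1, the exponent of marginal rules stays bounded when $n\asymp sL$. Additional tasks average out the noise, but they all carry the same interference.

Suppose instead that the entries $\beta_{tj}/\tau$ are independent Bernoulli($\eta$), with $T$ fixed and $S$ the union of the supports. Then Theorem 4 holds with $R=r$, and the $\ell_\infty$ score is optimal. For the upper bound, its error is at most the sum of the $T$ single-task errors. For the lower bound on the error at $j$, restrict to the event that $\beta_{tj}=0$ for all $t\ge2$, whose probability tends to one. Conditioning on tasks $2,\dots,T$ then leaves a single-task marginal rule.

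## 4 Numerical Values

Table 1 evaluates the thresholds for $n/(s\log p)$ in Theorems 1 and 5. The entries come from the formulas, not from simulation.

| $v$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.7 |
|---|---|---|---|---|---|---|
| Error $o(s)$, best design | 0.2 | 0.4 | 0.6 | 0.8 | 1.0 | 1.4 |
| Error $o(1)$, best incoherent design | 7.59 | 7.18 | 6.75 | 6.30 | 5.83 | 4.79 |
| Error $o(1)$, best design | 6.18 | 6.18 | 6.18 | 6.18 | 5.83 | 4.79 |

Table 1: Thresholds for marginal rules as $T\to\infty$.

The constant $6.18$ is reached with about $1.255\log p$ nonzero entries per column. The gain also occurs at finite $R$. For $v=0.1$ and $R=100$, we have $c^*(1,0.9)\le g_{2,15}(0.8)<7.51$, while $c_G(1,0.9)>7.89$.

## 5 Discussion

We have found the best Hamming exponent of marginal rules over all designs in model (1). Gaussian designs are optimal for almost full recovery, but not always for higher accuracy. The lower bounds concern expected error and cutoffs that do not depend on the responses. We have not proved them for the top-$k$ rule or for the probability of exact recovery, although the upper bounds apply to both. Those extensions, and coefficients of unequal size or sign, remain open.

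## References

D. E. Amos. Computation of modified Bessel functions and their ratios. *Math. Comp.*, 28, 1974.

W. U. Bajwa, R. Calderbank, and S. Jafarpour. Why Gabor frames? Two fundamental measures of coherence and their role in model selection. *J. Commun. Netw.*, 12, 2010.

B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM*, 13, 1970.

C. Butucea, E. Mammen, M. Ndaoud, and A. B. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.*, 51, 2023.

G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 55, 2005.

P. Delsarte, J. M. Goethals, and J. J. Seidel. Spherical codes and designs. *Geom. Dedicata*, 6, 1977.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *JRSS B*, 70, 2008.

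A. K. Fletcher, S. Rangan, and V. K. Goyal. Necessary and sufficient conditions for sparsity pattern recovery. *IEEE Trans. Inf. Theory*, 55, 2009.

C. Genovese, J. Jin, L. Wasserman, and Z. Yao. A comparison of the lasso and marginal regression. *JMLR*, 13, 2012.

J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Math.*, 52, 1974.

P. Ji and J. Jin. UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.*, 40, 2012.

S. J. Kazemitabar, A. A. Amini, and A. Talwalkar. On the support recovery of marginal regression. arXiv:1903.09488, 2019.

M. Kolar and H. Liu. Marginal regression for multitask learning. In *AISTATS*, 2012.

T. Li, N. Sangwan, X. Li, and A. Mazumdar. The noisy quantitative group testing problem. arXiv:2601.11797, 2026.

A. Mazumdar and N. Sangwan. Exact recovery of sparse binary vectors from generalized linear measurements. arXiv:2502.16008, 2025.

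M. Ndaoud and A. B. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inf. Theory*, 66, 2020.

L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 20, 1974.

## Appendix

### A.1 Proof of Theorem 2

Let $A=\kappa+v$ and $B=\kappa$. By continuity, choose $x>0$ and an admissible $(t,u)$ with $g_{t,u}(x)<c$. Take $d=\lceil L/x\rceil$ and $m=\lfloor n/d\rfloor$. For fixed $j$, the variables $dG_{jk}$, $k\ne j$, are independent Binomial$(d,1/m)$. Hence, for every real $w$,
$$\frac1L\log\mathbb Ee^{wLU_j}=\frac{w^2}{4rT}+\frac{p-1}L\log\left[1-\eta+\eta\Big(1+\frac{e^{wL/d}-1}m\Big)^d\right]\longrightarrow\frac w{cx}+\psi(w),$$
where $\psi(w)=w^2/(4R)+w^2f(wx)/(2c)$. The inequality $g_{t,u}(x)<c$ reads
$$\frac{\psi(t)+A}t+\frac{\psi(-u)+B}u<1.$$
Set $\lambda=1/(cx)+(\psi(t)+A)/t$. Chernoff's bound gives $\mathbb P(U_j>\lambda)\le p^{-A+o(1)}$ and $\mathbb P(U_j\le\lambda-1)\le p^{-B+o(1)}$. Summing over $j$ proves the bound for the sum score.

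The $\ell_1$ norm is the maximum of $2^T$ signed sums. Since $G_{jk}\ge0$, each signed sum is stochastically dominated by the plain sum. Using $\ell_1$ thus multiplies the false selection probability by at most $2^T=p^{o(1)}$ and adds no misses.

For the Gaussian design, the $G_{jk}$, $k\neq j$, are independent with $\mathbb Ee^{wG_{jk}}\le e^{w^2/(2n)}$. The same argument applies with $x=0$ and without the offset $1/(cx)$.

Finally, $\widehat S$ and the set of the $|S|$ highest scores are nested. They differ in $\big||\widehat S|-|S|\big|\le|\widehat S\triangle S|$ elements, so ranking at most doubles the error. ∎

### A.2 Proof of Proposition 3

By the Cauchy–Schwarz and AM–GM inequalities,
$$D(t,u)\le1-\frac{r_0}{t+u}-\frac{t+u}{4R}\le1-\sqrt{r_0/R}.\tag{5}$$
So no pair is admissible if $R\le r_0$. Otherwise put
$$a=\sqrt{A/r_0},\qquad b=\sqrt{B/r_0}=1-a,\qquad M=(1-r_0/R)^{-1}\ge1.$$
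The *normalized variables* are obtained by replacing $(t,u,x,g)$ with $\big(\frac t{2r_0},\frac u{2r_0},2r_0x,\frac g{2r_0M}\big)$. In these variables,
$$g(x)=\frac{h(x)}{1-M\xi^2},\qquad h(x)=\frac{tf(tx)+uf(-ux)}{t+u},\qquad \xi^2=\frac{(t-a)^2/t+(u-b)^2/u}{t+u},\tag{6}$$
and admissibility means $M\xi^2<1$. The infimum of $g(0)$ is 1, so $c_G=2r_0M$. By (6), $c^*/c_G\le1$ is nondecreasing in $M$. Hence ii) follows from i).

For i), return to the original variables, with $R=\infty$. Taking $t=2A$, $x=y/t$ and $u\to\infty$ gives $g\to4A(e^y-1)/y^2$. Thus $c^*\le\bar c:=\min\{2r_0,c_{\rm sp}A\}$.

For the converse, let $k=\sqrt{c_{\rm sp}/2}$. Evaluating at $y=1.6$ gives $k<1.758$, and clearly $k>1$. For $w\ge0$ define the nondecreasing functions
$$P_\pm(w)=\tfrac12\inf_{y>0}\{yf(\pm y)+w^2/y\}.$$
For $x>0$, put $w_1=x\sqrt{2\bar cA}$ and $w_2=x\sqrt{2\bar cB}$. Then $\bar cx=\min\{w_1+w_2,kw_1\}$. So $g_{t,u}(x)\ge\bar c$ for all admissible pairs follows from
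$$P_+(w_1)+P_-(w_2)\ge\min\{w_1+w_2,\ kw_1\}.\tag{7}$$
We use four bounds.

(a) $P_+(w)+1=\inf_y\{(e^y-1)/y+w^2/(2y)\}\ge kw$, by AM–GM.

(b) $P_-(w)=1+\inf_y(e^{-y}-1+w^2/2)/y\ge1$ for $w\ge\sqrt2$.

(c) $P_-(w)\ge w-w^2/4$. Indeed, $(2+y)e^{-y}\ge2-y$ gives
$$f(-y)\ge(1+y/2)^{-1},\qquad y\ge0.\tag{8}$$
With $1/\hat y=1/y+1/2$, we get $yf(-y)+w^2/y\ge\hat y+w^2/\hat y-w^2/2\ge 2w-w^2/2$.

(d) $P_+(w)\ge w+\min\{0.144w^2,1/2\}$. To see this, use $f(y)\ge1+\frac y3+\frac{y^2}{12}+\frac{y^3}{60}+\frac{y^4}{360}$. For $0<y\le1.45$ it gives
$$\frac{f(y)(1-0.288y)-1}y\ge0.0453-0.0127y-0.0074y^2-0.0021y^3-0.0008y^4>0,$$
so $yf(y)+w^2(1-0.288y)/y\ge2w$. For $y\ge1.45$ it gives $yf(y)+w^2/y-2w\ge y(f(y)-1)\ge1$.

If $w_2\ge\sqrt2$, then (a) and (b) prove (7). Otherwise let $w=\min\{w_2,(k-1)w_1\}$, so that $w^2/4\le\min\{0.144w_1^2,1/2\}$. Then (c) and (d) give $P_+(w_1)+P_-(w_2)\ge w_1+w$, which is (7). ∎

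### A.3 Proof of Lemma 6

Use the normalized variables (6). Put
$$\rho=c^*/c_G\le1,\qquad\gamma=\frac{a-b}3>0,\qquad m=\frac{t-u}3,\qquad z=\frac{a^2}t+\frac{b^2}u.$$
Then $1-\xi^2=(2-z)/(t+u)$. By definition, $g(x)\ge\rho$ for $x\ge0$.

**Step 1.** We show that
$$g(x)\ge\exp\big(mx+\tfrac45|m-\gamma|\,|x|\big).\tag{9}$$
We have $f(y)=\int_0^12(1-w)e^{yw}\,dw$. The density $2(1-w)$ and the uniform density on $[0,2/3]$ have the same mean. Their difference has signs $+,-,+$, changing at $1/4$ and $2/3$. Subtracting from $e^{yw}$ its chord through these two points shows that the first density gives the larger integral. Hence $h$ dominates the moment generating function of the uniform law on $[-2u/3,2t/3]$:
$$h(x)\ge e^{mx}\,\frac{\sinh w}w,\qquad w=\frac{(t+u)|x|}3.$$

Let $\Lambda(w)=\coth w-1/w$, the derivative of $\log(\sinh w/w)$. It satisfies $\Lambda'=1-\Lambda^2-2\Lambda/w$. Since $\Lambda(w)/w=\sum_{i\ge1}2/(w^2+\pi^2i^2)$ decreases, $\Lambda'\le\Lambda/w$. Therefore $w\le3\Lambda/(1-\Lambda^2)$, a bound of Amos (1974).

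The Legendre transform of $\log(\sinh w/w)$ thus has derivative at most $3y/(1-y^2)$ at $y\in[0,1)$. Integrating gives $\sinh w/w\ge(1-y^2)^{3/2}e^{yw}$. Take $y=4\xi/5$, so that $(1-y^2)^{3/2}\ge1-\frac32y^2\ge1-\xi^2$. Finally, Cauchy–Schwarz gives
$$3|m-\gamma|\le|t-a|+|u-b|\le(t+u)\xi.$$
Since $g\ge h/(1-\xi^2)$, this proves (9).

**Step 2.** We show that
$$g(x)\ge1-|x|/2.\tag{10}$$
Let $x=-w<0$, $1/\hat t=1/t+w/2$ and $q=\hat t+u$. By (8), $tf(-tw)+uf(uw)\ge q$. Also $z\ge a^2/\hat t+b^2/u-w/2\ge1/q-w/2$. Hence
$$\frac1{g(-w)}\le\frac{2+w/2}q-\frac1{q^2}\le(1+w/4)^2,$$
which gives (10). For $x>0$, exchange $(t,a)$ and $(u,b)$. In the original variables, (10) is the last claim of the lemma.

**Step 3.** We show that
$$g(-w)\ge\rho(1-8\gamma w),\qquad w>0.\tag{11}$$
If $\gamma\ge1/16$, this follows from (10) and $g>0$. So let $\gamma<1/16$, which gives $b>3/8$. We may assume $g(-w)\le1$.

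We may also assume $u\le b$. Otherwise, write $g(-w)$ as the ratio of $(t+u)h(-w)$ to $(t+u)(1-M\xi^2)$ and replace $u$ by $b$. The numerator falls by at least $u-b$ and the denominator by at most $u-b$. The pair stays admissible and the ratio does not increase.

Now reflect the pair. Let $(t',u')=\sigma\,((a/b)^2u,\ t)$, with $\sigma>0$ chosen so that $z'=1$. The product
$$z(t+u)=a^2+b^2+a^2u/t+b^2t/u$$
is the same for both pairs. Since $1-\xi^2=z(2-z)/\{z(t+u)\}$, we have $\xi'\le\xi$. In particular, the new pair is admissible.

If $(V_1,V_2)$ is uniform on the triangle $\{V_1,V_2\ge0,\ V_1+V_2\le1\}$, then $h(x)=\mathbb Ee^{x(tV_1-uV_2)}$. Exchanging $V_1$ and $V_2$ gives
$$h_{t',u'}(w/\sigma)\le e^{((a/b)^2-1)uw}\,h_{t,u}(-w).$$
Here $((a/b)^2-1)u\le3\gamma/b\le8\gamma$. Therefore $\rho\le g_{t',u'}(w/\sigma)\le e^{8\gamma w}g_{t,u}(-w)$, which proves (11).

**Step 4.** Consider the interval
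$$I=\{\alpha:\ g(x)\ge\rho(1+\gamma\alpha x)\text{ for all real }x\}.$$
Let $\omega_0=(m-\gamma)/(5\gamma)$. By (9), $I$ contains $1+\omega_0$ and $1+9\omega_0$. If $\omega_0<-1$, then $0\in I$: use $1+\omega_0$ for $x<0$ and the definition of $\rho$ for $x\ge0$. If $\omega_0>7$, then $8\in I$: use (11) for $x<0$ and $1+\omega_0$ for $x\ge0$. So in all cases $I$ contains $1+\omega$ and $1+9\omega$, where $\omega$ is the point of $[-1,7]$ nearest to $\omega_0$.

Set $\varphi=1+\omega$ if $\omega<0$, and $\varphi=1+\omega/2$ otherwise. For any two admissible pairs, $2\varphi\varphi'\in I+I'$:

- If $\omega,\omega'<0$, then $2+2(\omega+\omega')\le2\varphi\varphi'\le\varphi+\varphi'=2+\omega+\omega'$.
- If $\omega,\omega'\ge0$, then $2\varphi\varphi'=2+\omega+\omega'+\omega\omega'/2$, and $0\le\omega\omega'/2\le8(\omega+\omega')$.
- If $\omega<0\le\omega'$, then $2\varphi\varphi'=\{1+(2+\omega')\omega\}+\{1+\omega'\}$, and $2\le2+\omega'\le9$.

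Hence $g_{t,u}(x)+g_{t',u'}(x)\ge2\rho(1+\gamma\varphi\varphi'x)$. In the original variables this is the lemma, with $\zeta=\sqrt{2r_0\gamma}\,\varphi$. If $u\le t$, then $\omega_0\ge-1/5$ and $\varphi\ge4/5$. ∎

### A.4 Counting the Variables That Can Be Classified

Fix $\delta\in(0,1)$ and $A'>A>B\ge0$. Fix $B'>B$ if $B>0$, and let $B'=0$ if $B=0$. For a given design, call $j$ *separable* if some $\lambda$ satisfies
$$\mathbb P(U_j>\lambda)\le p^{-A'},\qquad\mathbb P(U_j\le\lambda-1)\le(1-\delta)p^{-B'}.$$
Put $x_{jk}=LG_{jk}$ and $W_{jk}=\eta LG_{jk}^2$. Let $\mu_j$ be the measure with mass $W_{jk}$ at $x_{jk}$ for each $k\ne j$. Below, $p$ is large, and constants do not depend on $p$, $j$ or the design.

**Lemma 8.** *Assume (3), and let $j$ be separable.*

*i) There are constants $t_0,C>0$ with $\int f(t_0x)\,d\mu_j\le C$. If $B>0$, also $\int f(-t_0x)\,d\mu_j\le C$.*

*ii) Fix $K,\varepsilon>0$. For large $p$, some pair admissible for $(A,B)$ satisfies $\int_{|x|\le K}g_{t,u}\,d\mu_j\le1+\varepsilon$. If $B=0$, we can take $u\le t$.*

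*Proof.* Suppose $U_j=Y+Y'$ with $Y$ and $Y'$ independent. The variable
$$p^{B'}\,\mathbb P(U_j\le\lambda-1\mid Y')+\tfrac\delta2\,p^{A'}\,\mathbb P(U_j>\lambda\mid Y')$$
has mean at most $1-\delta/2$. Fixing a suitable value of $Y'$ gives a number $\lambda_Y$ with
$$\mathbb P(Y>\lambda_Y)\le\tfrac2\delta\,p^{-A'},\qquad\mathbb P(Y\le\lambda_Y-1)\le(1-\tfrac\delta2)p^{-B'}.\tag{12}$$

i) Take $Y_0=\sum_{k\ne j}G_{jk}(\theta_k-\eta)$, whose summands are bounded by 1. By (12), $Y_0$ lies in an interval of length 1 with probability at least $\delta/4$. The Berry–Esseen inequality then bounds $\operatorname{Var}Y_0$ by a constant.

For every subsum $Y$ of $Y_0$, Chebyshev's inequality and (12) give $\lambda_Y\le C_1$. Thus $\mathbb P(Y>C_1)\le(2/\delta)p^{-A'}$. Also $\mathbb P(Y\ge-C_2)\ge1/2$ for a constant $C_2$.

We now use the stopping argument of Hoffmann-Jørgensen (1974). Start the partial sums at any index. By stopping at the first passage, they exceed $C_1+C_2$ with probability at most $q=(4/\delta)p^{-A'}$. Each overshoot is at most 1. Restarting after each passage gives $\mathbb P(Y_0>iC_3)\le q^i$, with $C_3=C_1+C_2+1$. For $t_0=\min\{v,A'\}/(2C_3)$,
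$$\mathbb Ee^{t_0LY_0}\le\sum_{i\ge0}p^{t_0C_3(i+1)}q^i\le2p^{t_0C_3}.$$
When $\eta e^y\le1$ and $\eta\le1/2$, comparing second derivatives gives
$$\log\mathbb Ee^{y(\theta_k-\eta)}\ge\eta(e^y-1-y)/8.$$
Applying this with $y=t_0x_{jk}$ and summing over $k$ proves the first bound. If $B>0$, apply the same argument to $-U_j$, with $(B',0)$ in place of $(A',B')$. Both arguments allow a smaller $t_0$, so a common value exists.

ii) Suppose the claim fails along a sequence of designs and indices. By i), the restrictions of $\mu_j$ to $[-K,K]$ have bounded mass. Pass to a subsequence along which they converge weakly to some $\mu$. Let
$$Y=N_j+\sum_{k\ne j,\ |x_{jk}|\le K}G_{jk}(\theta_k-\eta),$$
and assume also that $\lambda_Y\to\lambda_\infty\in[-\infty,\infty]$. For every real $t$,
$$\frac1L\log\mathbb Ee^{tLY}\to\psi(t):=\frac{t^2}{4R}+\frac{t^2}2\int f(tx)\,d\mu(x).$$
This limit is finite and differentiable on $\mathbb R$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) therefore gives
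$$\liminf L^{-1}\log\mathbb P(Y\in O)\ge-\inf_O\psi^*$$
for every open set $O$, where $\psi^*$ is the Legendre transform of $\psi$.

Choose $A''\in(A,A')$. Choose $B''\in(B,B')$, or $B''=0$ if $B=0$. Put
$$z_+=\inf_{t>0}\frac{\psi(t)+A''}t,\qquad z_-=\inf_{u>0}\frac{\psi(-u)+B''}u.$$
Then $\psi^*(z_+)\le A''<A'$, so (12) forces $\lambda_\infty\ge z_+$. If $B>0$, the same reasoning gives $\lambda_\infty-1\le-z_-$. If $B=0$, this inequality follows from (12), because $z_-=0$ and $Y\to0$ in probability. Hence $z_++z_-\le1$.

Along a minimizing sequence $(t,u)$ for $z_++z_-$, we thus have
$$\frac12\int\{tf(tx)+uf(-ux)\}\,d\mu+\frac{A''-A}t+\frac{B''-B}u\le D(t,u)+o(1).$$
If $\limsup D\le0$, this forces $D\to0$, $t\to\infty$ and $B/u\to0$. But the last two limits imply $D\to1$ when $R=\infty$, and $D\to-\infty$ otherwise. So $\limsup D>0$, and some admissible pair has $\int g_{t,u}\,d\mu<1+\varepsilon$.

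If $B=0$, decreasing $u$ lowers $uf(-ux)$ and does not lower $D$, so we can take $u\le t$. Weak convergence now contradicts the assumed failure. ∎

**Lemma 9.** *Under (3), every design has at most $(c/c^*(A,B)+o(1))\,p$ separable variables. For incoherent designs, $c^*$ can be replaced by $c_G$.*

*Proof.* Let $J$ be the set of separable variables. If $c^*=\infty$, then $J$ is empty by Lemma 8. Otherwise give each $j\in J$ the pair from Lemma 8, with function $g_j$ and weight $\zeta_j$. Let $\sum'$ run over $j\ne k$ in $J$ with $|x_{jk}|\le K$. By the symmetry of $\mathbf G$ and Lemma 6,
$$(1+\varepsilon)|J|\ge{\sum}'W_{jk}\,\frac{g_j(x_{jk})+g_k(x_{jk})}2\ge c^*{\sum}'W_{jk}(1+\zeta_j\zeta_kx_{jk}).$$
Extending the last sum to all of $J\times J$ increases it by at most $(C/K+o(1))|J|$, for these reasons:

- The diagonal contributes $O(\eta L^2)|J|$.
- Terms with $x_{jk}>K$ contribute at most $C|J|/K$, since Lemma 8 i) bounds $\int_{x>0}x^2\,d\mu_j$.
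- Terms with $x_{jk}<-K$ obey the same bound if $B>0$. If $B=0$, they are negative once $K>\zeta_0^{-2}$.

By Welch's bound and (4), the full sum is at least $\eta L|J|^2/n$. Therefore
$$\eta L|J|/n\le(1+\varepsilon)/c^*+C/K+o(1).$$
Since $n/(\eta L)\sim cp$, letting $K\to\infty$ and $\varepsilon\to0$ proves the first claim.

For incoherent designs, all $x_{jk}$ with $j\ne k$ tend to zero uniformly. Use $g_j(x)\ge c_G(1-r_0|x|)$ and Welch's bound alone. ∎

### A.5 Proofs of the Main Results

We first reduce a marginal rule to a cutoff. The component of $(\widehat\mu_{tj})_t$ orthogonal to $(1,\dots,1)$ is independent of $(\theta_j,U_j)$. Given that component, the rule discards $j$ when $Z_j$ lies in an interval. So, for some interval $I$, its error probability at $j$ is at least
$$(1-\eta)e_0+\eta e_1,\qquad e_0=\mathbb P(U_j\notin I),\quad e_1=\mathbb P(U_j+1\in I).$$
Let $\lambda=\sup I$. If $U_j\in I$ and $U_j+1<\lambda$, then $U_j+1\in I$. Since $U_j$ has a continuous law,
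$$\mathbb P(U_j>\lambda)\le e_0,\qquad\mathbb P(U_j\le\lambda-1)\le e_0+e_1.\tag{13}$$
In particular, $\lambda$ is finite whenever $e_0+e_1<1$.

**Proof of Theorem 4.** The upper bound follows from Theorem 2, or from $\widehat S=\emptyset$ if $\kappa^*=0$.

For the lower bound, note that $c^*(\kappa+v,\kappa)$ is strictly increasing in $\kappa$ where it is finite. Indeed, $g_{t,u}(x)\ge t/2$ for $x\ge0$, so near-minimizers have bounded $t$. Lowering $\kappa$ then raises their $D\le1$ by an amount bounded away from zero.

Take $\kappa'>\kappa>\kappa^*$, so that $c^*(\kappa+v,\kappa)>c$. Apply Lemma 9 with $(A,B)=(\kappa+v,\kappa)$, $(A',B')=(\kappa'+v,\kappa')$ and $\delta=1/2$. A positive fraction of the variables are not separable. By (13), each of them has error probability at least $p^{-\kappa'-v}/8$. The Hamming error is therefore at least a constant times $s\,p^{-\kappa'}$. Let $\kappa'\downarrow\kappa^*$.

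For incoherent designs, use $c_G$ in the same argument. By Proposition 3, $c_G(\kappa+v,\kappa)>c$ whenever $\kappa>\kappa_G$. ∎

**Proof of Theorem 1.** Combine Theorems 2 and 4 with Proposition 3 i), and solve for $\kappa$. The last claim compares $\kappa^*$ with $1-v$. ∎

**Proof of Theorem 5.** Take $0<A<A'<v$, $B=B'=0$ and $\delta<1/2$. By (13), for large $p$ every variable with error probability at most $(1-2\delta)\eta$ is separable. Lemma 9 gives
$$\liminf H_p^*/s\ge(1-2\delta)\big(1-c/c^*(A,0)\big).$$
By Proposition 3, $c^*(A,0)=c_G(A,0)\to c_0$ as $A\uparrow v$. Letting $\delta\to0$ proves the lower bound.

If $c_0=\infty$, the empty set matches it. Otherwise fix $0<\alpha<\min\{1,c/c_0\}$. Give $\lfloor\alpha p\rfloor$ variables a Gaussian design on the first $n-1$ rows. Make all other columns equal to the last basis vector, and never select them. The calculation in A.1 applies to the first group with $c/\alpha>c_0$ in place of $c$. Since $c_G(\kappa+v,\kappa)\to c_0$ as $\kappa\downarrow0$, that group contributes $o(s)$ errors. The total is $(1-\alpha+o(1))s$. Let $\alpha\uparrow\min\{1,c/c_0\}$. ∎

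**Proof of Corollary 7.** Let $R=rT$ and $\kappa_\infty=(R-v)^2/(4R)$. By Proposition 3, $c^*(\kappa+v,\kappa)$ is finite exactly when $\kappa<\kappa_\infty$. Admissible pairs have $t>v$, so (5) gives
$$c^*(\kappa+v,\kappa)\ge\frac{v}{2(1-\sqrt{r_0/R})}\to\infty\qquad\text{as }\kappa\uparrow\kappa_\infty.$$
Hence $\kappa^*<\kappa_\infty$ for every finite $c$, and $\kappa^*\to\kappa_\infty$ as $c\to\infty$. Padding a design with zero rows shows that $H_p^*$ is nonincreasing in $n$. Theorem 4 and (2) now give both directions. ∎
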